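# Spectra of Mixed Datasets as a Measure of the Bures–Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of autoencoder weights have been proposed as a vector representation of the training data, and mixing a common third dataset into two samples has been used to bring their representations together. This paper asks how far apart the same operation can move them. For linear autoencoders with a whitened latent code of full dimension, the largest attainable distance between the decoder spectra is shown to equal, up to a universal factor, the Bures–Wasserstein distance between the two covariances times $\sqrt{1-\alpha}$, where $\alpha$ is the share of the third dataset. No assumption is made on the dimension, the condition number or the spectral gaps. In matrix terms, this is a dimension-free converse to Mirsky's inequality: appending the same rows to two matrices can separate their singular values by a constant fraction of their Procrustes distance. With a bottleneck, a smoothed projection robust Wasserstein distance plays the same role, up to a factor of two in the latent dimension. The proof combines Arveson's distance formula with the Marcus–Spielman–Srivastava theorem.

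**Keywords:** autoencoder · singular values · dataset mixing · Bures–Wasserstein distance · Mirsky's inequality · Kadison–Singer problem

## 1 Introduction

The weights of a trained linear autoencoder reflect the covariance of its data [1, 2]. Nikitina, Bishuk and Bakhteev [3] represent a dataset by the leading singular values of autoencoder weights. Their main test of this representation is *mixing*: the same third dataset is added to two samples, and the representations converge as its share grows. Their separation bound is expressed through the difference between the data spectra, so it gives nothing for two datasets that differ by a rotation.

Mixing can reveal such a rotation, because the third dataset supplies a common frame of reference. This paper determines how much it can reveal. The largest distance attainable by mixing is a metric on covariance matrices, and the problem is to identify this metric.

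An upper bound is classical. By Mirsky's inequality [4], the distance between singular value vectors is at most the Procrustes distance, which coincides with the Bures–Wasserstein distance $\beta$ between the covariances [5]. Markham et al. [6] found the extreme values of $\beta$ for fixed spectra. The closest earlier result in the other direction is that of Fuchs and Caves [7], who recover $\beta$ from the *diagonal entries* of the two matrices in a suitable basis. For mixing in dimension $d$, their formula gives the lower bound $\beta/\sqrt d$ (see Section 2). Related work recovers a matrix from spectral data and additional signs [8], or compares $\beta$ with linear decoding distances, with a loss that depends on an effective dimension [9].

In this paper the dependence on the dimension is removed: a suitable third dataset always exposes a universal fraction of $\beta$. To our knowledge, no such converse to Mirsky's inequality was known. The difficulty is that a large third dataset controls the eigenvectors of the mixtures but suppresses the differences between their singular values, while a small one does not control the eigenvectors.

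The theoretical part proves the result for all latent dimensions. Explicit examples then show that the universal factor cannot be one, and that a third dataset chosen independently of the pair loses a factor of order $\sqrt d$.

## 2 Problem statement

All matrices are real. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm. For a symmetric $d\times d$ matrix $S$, write $S[u]=u^\top Su$, and let $S_E$ be its compression to a subspace $E$. Its eigenvalues are $\lambda_1(S)\ge\dots\ge\lambda_d(S)$, with $\lambda_j=0$ for $j>d$. For $S\succeq0$, put
$$s_r(S)=\big(\sqrt{\lambda_1(S)},\dots,\sqrt{\lambda_r(S)}\big).$$

A dataset $X\in\mathbb R^{n\times d}$ has the uncentered covariance $\Sigma=X^\top X/n$. We consider the model of [3, Theorem 1], with $W^{enc},W^{dec}\in\mathbb R^{d\times r}$, $r\le d$, and loss
$$\tfrac1n\|X-XW^{enc}W^{dec\top}\|_F^2+\omega\|W^{enc\top}\Sigma W^{enc}-I\|_F^2,\qquad\omega>0.\tag{1}$$
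The representation of $X$ is the unnormalized vector of singular values of $W^{dec}$ at a global minimum. By Lemma 1 below, it equals $s_r(\Sigma)$.

Let $X_1,X_2\in\mathbb R^{n\times d}$ have covariances $A,B$. Appending the rows of $X_3\in\mathbb R^{m\times d}$ to both gives the covariances
$$(1-\alpha)(A+C),\quad(1-\alpha)(B+C),\qquad \alpha=\frac m{n+m},\quad C=\frac{X_3^\top X_3}{n}.\tag{2}$$

**Definition 1.** The *mixing distance* of order $r$ between $A,B\succeq0$ is
$$D_r(A,B)=\sup_{C\succeq0}|s_r(A+C)-s_r(B+C)|.$$

**Definition 2.** The *Bures–Wasserstein distance* is $\beta(A,B)=\min_O\|A^{1/2}-OB^{1/2}\|_F$, where $O$ is orthogonal. With $\rho_r=\lambda_{r+1}(A+B)$, put
$$\beta_r(A,B)=\max_{\dim E\le r}\beta\big((A+\rho_rI)_E,(B+\rho_rI)_E\big).$$

The number $\beta(A,B)$ is the 2-Wasserstein distance between $\mathcal N(0,A)$ and $\mathcal N(0,B)$. The number $\beta_r$ is their projection robust Wasserstein distance [10] after adding noise at the level of the first discarded eigenvalue. For $r\ge d$ we have $\beta_r=\beta$ and $D_r=D_d$.

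Mirsky's inequality states that the singular value vectors of $X$ and $Y$ are at distance at most $\|X-Y\|_F$. Appending $C^{1/2}$ to $A^{1/2}$ and to $OB^{1/2}$ gives
$$D_r(A,B)\le\beta(A,B).\tag{3}$$
Together with the triangle inequality, this shows that $D_r$ is continuous.

The Fuchs–Caves formula is
$$\beta(A,B)^2=\max_{(u_i)}\sum_i\big(\sqrt{A[u_i]}-\sqrt{B[u_i]}\big)^2,\tag{4}$$
where the maximum is over orthonormal bases. Indeed, each term is at most $|(A^{1/2}-OB^{1/2})u_i|^2$. For $A,B\succ0$, take $T\succ0$ with $TAT=B$. Equality holds in an eigenbasis of $T$, with $OB^{1/2}=A^{1/2}T$. The singular case follows by continuity.

For a unit vector $u$, the smallest eigenvalue of $A+t(I-uu^\top)$ tends to $A[u]$ as $t\to\infty$. Hence mixing recovers any one term of (4), and $D_d\ge\beta/\sqrt d$. The task is to recover a fixed fraction of the whole sum with a single $C$.

## 3 Proposed method

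The aim of this section is the following result, which is proved as part of Theorem 2.

**Statement 1.** *There is a universal $c>0$ such that $c\,\beta(A,B)\le D_d(A,B)\le\beta(A,B)$ for all $d$ and all $d\times d$ matrices $A,B\succeq0$.*

The construction first treats an infinitesimal problem. Let $M\succ0$ have eigenvalues $m_1\ge\dots\ge m_d$, and let $H$ be symmetric. In an eigenbasis of $M$, define
$$F(M,H)=\sum_{i,j}\frac{2H_{ij}^2}{m_i+m_j}=\max_{L=L^\top}\big(2\operatorname{tr}LH-\operatorname{tr}L^2M\big).\tag{5}$$
This is the quantum Fisher information [11]. The maximum is attained at $L_{ij}=2H_{ij}/(m_i+m_j)$, for which $2H=ML+LM$. For this $L$ put $N=M^{1/2}L$, and for a unit vector $u$ put
$$k(u)=\frac{M^{1/2}u}{\sqrt{M[u]}},\qquad g(u)=\frac{H[u]}{\sqrt{M[u]}}.$$
Then $k(u)$ is a unit vector, and
$$\|N\|_F^2=F(M,H),\qquad H[u]=\langle M^{1/2}u,Nu\rangle.\tag{6}$$

> **Algorithm 1.** Construction of a separating dataset
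>
> **Require:** covariances $A,B\succ0$.
> **Ensure:** a matrix $C\succeq0$ as in (2).
>
> 1. Put $M=A+B$ and $H=B-A$.
> 2. Find a weighted family of directions on which $g^2$ has total mass of order $F(M,H)$ (Lemma 3).
> 3. Select an almost orthonormal subfamily (Lemma 4).
> 4. Orthonormalize it in order of increasing $M[u]$ (Theorem 1).
> 5. Choose a matrix $S$ with these eigenvectors and suitably placed eigenvalues (Theorem 2).
> 6. Return $C=S-A$.

**Remark.** The scheme describes an existence proof. No bound on its running time is claimed.

Two published theorems are used.

**(T1) Arveson's distance formula [12].** Write $G\equiv G'$ if two $d\times d$ matrices agree on and above the diagonal. Then $\min\{\|G'\|:G'\equiv G\}$ equals the largest, over $j$, of the norms of the submatrices of $G$ with rows $1,\dots,j$ and columns $j,\dots,d$.

**(T2) Marcus, Spielman and Srivastava [13, Theorem 1.4].** Let $v_j$ be finitely many independent, finitely supported random vectors with $\sum_j\mathbb Ev_jv_j^\top\preceq I$ and $\mathbb E|v_j|^2\le\epsilon$. Then $\|\sum_jv_jv_j^\top\|\le(1+\sqrt\epsilon)^2$ with positive probability. (The version with $\preceq$ follows from the one with equality by adding short deterministic vectors.)

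The first lemma is a standard consequence of the Eckart–Young theorem.

**Lemma 1.** *If $\Sigma\succ0$, then at every global minimum of (1) the decoder has singular values $s_r(\Sigma)$, and those of the encoder are their reciprocals.*

*Proof.* Let $U_r\Lambda_r^{1/2}V_r^\top$ be a rank-$r$ truncated singular value decomposition of $X/\sqrt n$. The choice $W^{enc}=V_r\Lambda_r^{-1/2}$, $W^{dec}=V_r\Lambda_r^{1/2}$ minimizes both terms of (1), so every minimizer does so. At a minimizer, therefore, $T=XW^{enc}/\sqrt n$ has orthonormal columns and $TW^{dec\top}$ is such a truncation. Hence $T=U_rO$ with $O$ orthogonal, and $W^{dec}=V_r\Lambda_r^{1/2}O$. Since $X$ is injective, $W^{enc}=V_r\Lambda_r^{-1/2}O$. ∎

The next lemma treats all scales of the spectrum at once. Its proof uses triangular analogues of cutoffs by outer functions. This device comes from the interpolation theory of Hardy spaces [14]; see [15, 16] for related results on triangular matrices.

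**Lemma 2.** *Let $G$ be a $d\times d$ matrix and $P\succeq0$. Suppose that*
$$(k^\top Gv)^2\le P[k]+P[v]$$
*for every $j$ and all unit vectors $k\in\operatorname{span}(e_1,\dots,e_j)$, $v\in\operatorname{span}(e_j,\dots,e_d)$. Then $\sum_{i\le j}G_{ij}^2\le4\cdot10^5\operatorname{tr}P$.*

*Proof.* For $l\in\mathbb Z$, define $R_l=\max(I,4^{-l}P)$ by functional calculus, and put $n_l=\log\det R_l$. Then $R_l\preceq R_{l-1}$ and $n_l\le n_{l-1}$. For an eigenvalue $p$ of $P$, the bound $\log x\le\sqrt x$ gives $\sum_{4^l<p}4^l\log(p/4^l)\le2p$. Thus
$$\sum_l4^ln_l\le2\operatorname{tr}P.\tag{7}$$

Choose an upper triangular $K_l$ and a lower triangular $V_l$, with positive diagonals, such that $K_lK_l^\top=V_lV_l^\top=R_l^{-1}$. Both are contractions, and $R_l[K_lx]=R_l[V_lx]=|x|^2$. Moreover,
$$\|I-K_l\|_F^2\le2\sum_i\big(1-(K_l)_{ii}\big)\le-2\log\det K_l=n_l,\tag{8}$$
and the same holds for $V_l$.

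Take unit vectors $x\in\operatorname{span}(e_1,\dots,e_j)$ and $y\in\operatorname{span}(e_j,\dots,e_d)$. The vectors $K_lx$ and $V_ly$ lie in the same respective subspaces and have length at most one. The hypothesis and $P\preceq4^lR_l$ give
$$(x^\top K_l^\top GV_ly)^2\le P[K_lx]+P[V_ly]\le2\cdot4^l.$$
By (T1), $K_l^\top GV_l\equiv Y_l$ for some $Y_l$ with $\|Y_l\|\le2^{l+1}$. The relation $\equiv$ is preserved by multiplication on either side by lower triangular matrices.

Put $\hat K_l=K_l(2I-K_l)=I-(I-K_l)^2$, define $\hat V_l$ likewise, and let $G_l=\hat K_l^\top G\hat V_l$. For large $l$ we have $G_l=G$. Also $G_l\equiv(2I-K_l)^\top Y_l(2I-V_l)$, and the right side tends to zero as $l\to-\infty$.

To estimate $G_l-G_{l-1}$, note that $\Theta=K_l^{-1}K_{l-1}$ is upper triangular. It is a contraction, since $|\Theta x|^2=R_l[K_{l-1}x]\le|x|^2$. Hence
$$\hat K_l-\hat K_{l-1}=K_l\Delta,\qquad\Delta=(2I-K_l)-\Theta(2I-K_{l-1}),\qquad\|\Delta\|\le6.$$
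By (8), the matrix $K_l\Delta=(I-K_{l-1})^2-(I-K_l)^2$ has trace norm at most $2n_{l-1}$. The identity
$$\Delta=(I-K_l)^2\Delta+(2I-K_l)K_l\Delta$$
then gives $\|\Delta\|_1\le12n_{l-1}$. In the same way, $\hat V_l-\hat V_{l-1}=V_l\Delta'$, where $\Delta'$ is lower triangular and satisfies the same bounds. Consequently,
$$G_l-G_{l-1}\equiv Q_l:=\Delta^\top Y_l(2I-V_l)+(2I-K_{l-1})^\top\Theta^\top Y_l\Delta',$$
with $\|Q_l\|\le72\cdot2^l$ and $\|Q_l\|_1\le144\cdot2^ln_{l-1}$.

The series $\sum_lQ_l$ converges, and $G\equiv\sum_lQ_l$. By (7),
$$\sum_{i\le j}G_{ij}^2\le\Big\|\sum_lQ_l\Big\|_F^2\le2\sum_{l'\le l}\|Q_{l'}\|\,\|Q_l\|_1\le2\cdot144^2\sum_l4^ln_{l-1}\le16\cdot144^2\operatorname{tr}P.\qquad∎$$

By duality, this estimate yields the weighted family of directions.

**Lemma 3.** *Let $F=F(M,H)>0$ and $c_1=10^{-8}$. There are finitely many unit vectors $u_i$ and masses $\nu_i\ge0$ such that, with $k_i=k(u_i)$ and $g_i=g(u_i)$,*
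$$\sum_i\nu_i(u_iu_i^\top+k_ik_i^\top)\preceq I,\qquad\sum_i\nu_ig_i^2\ge c_1F.$$

*Proof.* Suppose that $P_0\succeq0$ satisfies $g(u)^2\le P_0[u]+P_0[k(u)]$ for all unit $u$. Equivalently,
$$H[u]^2\le P_0[u]\,M[u]+P_0[M^{1/2}u]\,|u|^2\quad\text{for all }u.\tag{9}$$
We claim that $F\le6.4\cdot10^7\operatorname{tr}P_0$.

Work in the ordered eigenbasis of $M$. Put $G=M^{-1/2}H$ and
$$a_l=2^lM^{-1/2}\mathbf 1(M\ge4^l),\qquad b_l=2^{-l}M^{1/2}\mathbf 1(M<4^{l+1}),$$
$$P=5P_0+5\sum_{l\in\mathbb Z}(a_lP_0a_l+b_lP_0b_l).$$
Geometric series give $\sum_la_l^2\preceq\frac43I$ and $\sum_lb_l^2\preceq\frac{16}3I$. Hence $\operatorname{tr}P\le40\operatorname{tr}P_0$.

Let $j,k,v$ be as in Lemma 2. Choose $t=2^l$ with $t^2\le m_j<4t^2$, and put $u_\pm=v\pm a_lk$. Then $M^{1/2}u_\pm=t(b_lv\pm k)$, so $|u_\pm|\le2$ and $M[u_\pm]\le9t^2$. Also $H[u_+]-H[u_-]=4t\,k^\top Gv$. By (9),
$$(k^\top Gv)^2\le\max_\pm\frac{H[u_\pm]^2}{4t^2}\le\tfrac92\big(P_0[v]+P_0[a_lk]\big)+2\big(P_0[b_lv]+P_0[k]\big)\le P[k]+P[v].$$
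Since $F\le4\sum_{i\le j}H_{ij}^2/m_i=4\sum_{i\le j}G_{ij}^2$, Lemma 2 proves the claim.

It follows that (9) fails for $P_0=c_1F\Pi$ whenever $\Pi\succeq0$ and $\operatorname{tr}\Pi=1$. Let $\mathcal K$ be the convex hull of the pairs $(uu^\top+k(u)k(u)^\top,\,g(u)^2)$ over unit vectors $u$. This set is compact, and for each such $\Pi$ it contains a point $(T,w)$ with $w\ge c_1F\operatorname{tr}\Pi T$. By the minimax theorem, one point works for all $\Pi$, so that $w\ge c_1F\|T\|$. Write this point as a finite convex combination and divide the coefficients by $\|T\|$. ∎

The masses are removed by the following weighted selection. Selector results of this kind are developed in [17].

**Lemma 4.** *Let $x_i$ be finitely many unit vectors, let $\nu_i,w_i\ge0$, and suppose $\sum_i\nu_ix_ix_i^\top\preceq I$. For every $0<\delta<1$ there is an index set $J$ with*
$$\sum_{i\in J}x_ix_i^\top\preceq(1+\delta)I,\qquad\sum_{i\in J}w_i\ge\frac{\delta^2}{18}\sum_i\nu_iw_i.$$

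*Proof.* Order the indices so that $w_1\ge w_2\ge\cdots$. Lay segments of lengths $\nu_1,\nu_2,\dots$ consecutively on a half-line, and let $w(\cdot)$ equal $w_i$ on the $i$-th segment. Cut their union into intervals $I_1,\dots,I_q$ of length $\epsilon=9/\delta^2$ and a shorter remainder $I_{q+1}$.

For $j\le q$, choose independent uniform points in $I_j$, and let $i_j$ be the indices of their segments. The vectors $v_j=\sqrt\epsilon\,x_{i_j}$ satisfy the conditions of (T2). For some outcome,
$$\Big\|\sum_jx_{i_j}x_{i_j}^\top\Big\|\le(1+\delta/3)^2\le1+\delta<2.$$
In particular, the indices $i_j$ are distinct. By monotonicity, $\epsilon w_1\ge\int_{I_1}w$ and $\epsilon w_{i_j}\ge\int_{I_{j+1}}w$. Thus $w_1+\sum_jw_{i_j}\ge\epsilon^{-1}\sum_i\nu_iw_i$, and one of the sets $\{1\}$ and $\{i_1,\dots,i_q\}$ is as required. ∎

We can now solve the infinitesimal problem. After a suitable increase of $M$, a fixed fraction of the quantum Fisher information is carried by the diagonal of $H$ in an eigenbasis.

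**Theorem 1.** *There is a universal $c_0\in(0,1]$ such that, for every $M\succ0$ and every symmetric $H$, there are an orthonormal basis $(u_i)$ and numbers $\mu_i>0$ with*
$$\sum_i\mu_iu_iu_i^\top\succeq M,\qquad\sum_i\frac{H[u_i]^2}{\mu_i}\ge c_0F(M,H).$$

*Proof.* We may assume $F=F(M,H)>0$. Start with the family of Lemma 3. Every application of Lemma 4 below uses $w_i=g_i^2$.

*Step 1: removing the masses.* The unit vectors $x_i=(u_i\oplus k_i)/\sqrt2$ satisfy $x_ix_i^\top\preceq u_iu_i^\top\oplus k_ik_i^\top$. Lemma 4 with parameter $1/2$ gives a subfamily with
$$\sum u_iu_i^\top\preceq3I,\qquad\sum k_ik_i^\top\preceq3I,\qquad\sum g_i^2\ge c_2F,\quad c_2=c_1/72.\tag{10}$$
Put $z_i=|Nu_i|^2+|N^\top k_i|^2$. By (6) and (10), $\sum z_i\le6F$. Set $\Lambda=12/c_2$ and delete the indices with $z_i>\Lambda g_i^2$. The remaining indices have $\sum g_i^2\ge c_2F/2$.

*Step 2: almost orthonormality.* Put $\delta=1/(48\Lambda)$. Apply Lemma 4 to the remaining $u_i$, with masses $1/3$ and parameter $\delta$. The Gram matrix $\mathcal G$ of the selected vectors satisfies $\mathcal G\preceq(1+\delta)I$.

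For a lower bound we use the Naimark complement, a standard step in frame theory. The matrix $(1+\delta)I-\mathcal G$ is the Gram matrix of vectors $y_i$ with $|y_i|^2=\delta$ and $\sum y_iy_i^\top\preceq2I$. Apply Lemma 4 to $y_i/\sqrt\delta$, with masses $\delta/2$ and parameter $1/2$. On the resulting set $J$, the Gram matrix of the $y_i$ is at most $\frac32\delta I$.

Let $U$ and $K$ have columns $u_i$ and $k_i$, $i\in J$. We have obtained
$$U^\top U\succeq(1-\delta/2)I\succeq(1+\delta)^{-1}I,\qquad\sum_Jg_i^2\ge c_3F,\quad c_3=\frac{c_2}2\cdot\frac{\delta^2}{54}\cdot\frac\delta{144}.$$

*Step 3: exact orthonormality.* Order $J$ so that $\gamma_i=\sqrt{M[u_i]}$ is nondecreasing, and put $\Gamma=\operatorname{diag}(\gamma_i)$. The Gram–Schmidt process gives a matrix $U'=UT$ with orthonormal columns $u_i'$. Here $T$ is upper triangular and $T_{ii}\ge1$. Since $TT^\top=(U^\top U)^{-1}$, we have $\|T\|^2\le1+\delta$. Put
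$$K'=M^{1/2}U'\Gamma^{-1}=KT',\qquad T'=\Gamma T\Gamma^{-1}.$$

By the chosen order, $T'_{ij}=T_{ij}e^{-|\log\gamma_i-\log\gamma_j|}$. The kernel $e^{-|x-y|}$ is positive semidefinite with unit diagonal, so entrywise multiplication by it does not increase the operator norm. Hence $\|T'\|^2\le1+\delta$ and $\|K'\|^2\le6$.

Both $T$ and $T'$ have diagonal entries at least one, so every column of $T-I$ or $T'-I$ has squared length at most $\delta$. By (10), the columns of $U'$ and $K'$ satisfy
$$|u_i'-u_i|^2\le3\delta,\qquad|k_i'-k_i|^2\le3\delta.$$

Let $g_i'=H[u_i']/\gamma_i$. By (6), $g_i'=\langle k_i',Nu_i'\rangle$ and $g_i=\langle k_i,Nu_i\rangle$. Therefore
$$g_i'-g_i=\langle k_i'-k_i,Nu_i'\rangle+\langle N^\top k_i,u_i'-u_i\rangle,$$
$$\sum_J(g_i'-g_i)^2\le6\delta\big(\|NUT\|_F^2+\|N^\top K\|_F^2\big)\le12\delta\sum_Jz_i\le\frac14\sum_Jg_i^2.$$
It follows that $\sum_Jg_i'^2\ge c_3F/4$.

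*Step 4: completing the basis.* Put $\mu_i=12\gamma_i^2$ for $i\in J$. Then
$$\sum_J\mu_i^{-1}M^{1/2}u_i'u_i'^\top M^{1/2}=K'K'^\top/12\preceq I/2.$$
Complete the $u_i'$ to an orthonormal basis, and take the additional $\mu_i$ so large that the full sum is at most $I$. This is equivalent to $\sum_i\mu_iu_i'u_i'^\top\succeq M$. The theorem holds for this basis with $c_0=c_3/48$. ∎

Theorem 1 concerns first-order changes. The difference between two given datasets need not be small relative to the eigenvalue gaps, so individual eigenvectors cannot be followed along it. Instead, the numbers $H[u_i]/\mu_i$ are encoded in the positions of the eigenvalues and read off by a single oscillating test function.

**Theorem 2.** *There is a universal $c>0$ such that, for all $d,r\ge1$ and all $d\times d$ matrices $A,B\succeq0$,*
$$D_r(A,B)\le3\beta_{2r}(A,B),\qquad c\,\beta_r(A,B)\le D_{2r}(A,B).$$
*Moreover, $c\,\beta(A,B)\le D_d(A,B)\le\beta(A,B)$.*

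*Proof. Upper bound.* Fix $C\succeq0$ and put $\rho=\rho_{2r}$, $a_i=\lambda_i(A+C)$ and $b_i=\lambda_i(B+C)$. For $i\le r$, Weyl's inequality gives $a_i+b_i\ge\lambda_{2i-1}(A+B)\ge\rho$. Hence $\sqrt{a_i+\rho}+\sqrt{b_i+\rho}\le3(\sqrt{a_i}+\sqrt{b_i})$, and so
$$|\sqrt{a_i}-\sqrt{b_i}|\le3\,|\sqrt{a_i+\rho}-\sqrt{b_i+\rho}|.$$
Let $E$ be spanned by $\min(r,d)$ leading eigenvectors of $A+C$ and as many of $B+C$. Compression to $E$ preserves the corresponding eigenvalues of both matrices. Applying (3) to $(A+\rho I)_E$ and $(B+\rho I)_E$ gives the bound.

*Lower bound.* By continuity, assume $A,B\succ0$. Now put $\rho=\rho_r$, $M=A+B+2\rho I$ and $H=B-A$, so that $-M\preceq H\preceq M$.

Let $f_q$ be the maximum of $\sum_iH[u_i]^2/M[u_i]$ over orthonormal families of at most $q$ vectors, and write $f=f_r$. Splitting a family into four parts gives $f_{4r}\le4f$. Formula (4) and the inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$ give $f\ge\beta_r^2$. We may assume $f>0$. Diagonalizing a symmetric matrix $L$ also shows that
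$$2\operatorname{tr}LH-t\operatorname{tr}L^2M\le f_q/t\qquad(t>0,\ \operatorname{rank}L\le q).\tag{11}$$

*Step 1: the third dataset.* Let $E$ be spanned by a family attaining $f$ and by $\min(r,d)$ leading eigenvectors of $M$. Then $q=\dim E\le2r$ and $M_{E^\perp}\preceq3\rho I$. Taking $L$ diagonal in that family in (5) gives $F(M_E,H_E)\ge f$. Theorem 1 provides an orthonormal basis $u_1,\dots,u_q$ of $E$ and numbers $\mu_i$ with
$$\sum_i\mu_iu_iu_i^\top\succeq M_E,\qquad h:=\sum_i\frac{H[u_i]^2}{\mu_i}\ge c_0f.$$
In particular, $\mu_i\ge M[u_i]\ge\max(|H[u_i]|,2\rho)$. Let $\mu=\min_i\mu_i$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Then
$$M\preceq2(M_E\oplus M_{E^\perp})\preceq2\sum_i\mu_iu_iu_i^\top+4\mu\Pi.$$

Put $\kappa=8/c_0$ and $x_0=8\kappa\mu$. Define
$$\psi(x)=\begin{cases}0,&x\le x_0,\\ \sin\log(x/x_0),&x>x_0,\end{cases}\qquad\varphi(x)=\int_0^x\psi.$$
Choose $t_i\in[16\kappa\mu_i,\,16e^{2\pi}\kappa\mu_i]$ with $\psi(t_i)=H[u_i]/\mu_i$. This is possible because $\psi$ takes every value in $[-1,1]$ on that interval. Set
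$$S=\sum_it_iu_iu_i^\top+4\kappa\mu\Pi\succeq\kappa M.$$
Then $C=S-A\succeq0$, $A+C=S$ and $B+C=S+H$.

*Step 2: the test function changes.* For $0\le\tau\le1$, put $S_\tau=S+\tau H$ and $y(\tau)=\operatorname{tr}\varphi(S_\tau)$. We have $\frac34S\preceq S_\tau\preceq\frac54S$. Thus the first $q$ eigenvalues of $S_\tau$ are at least $12\kappa\mu$, and the others are at most $5\kappa\mu$. They avoid $x_0$, so $y$ is smooth, and
$$y'(0)=\operatorname{tr}\psi(S)H=h.$$

In an eigenbasis of $S_\tau$, with eigenvalues $\lambda_i$, the Daleckii–Krein formula [18, Section V.3] gives
$$y''(\tau)=\sum_{i,j}\frac{\psi(\lambda_i)-\psi(\lambda_j)}{\lambda_i-\lambda_j}H_{ij}^2,$$
where the quotient means $\psi'(\lambda_i)$ if $\lambda_i=\lambda_j$. For $x>x'>0$ and $z=\log(x/x')$,
$$|\psi(x)-\psi(x')|\le\min(2,z)\le3\tanh(z/2)=3\,\frac{x-x'}{x+x'}.$$
Hence each quotient has modulus at most $3/(\lambda_i+\lambda_j)$. It vanishes when $i,j>q$.

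Let $L_{ij}=2H_{ij}/(\lambda_i+\lambda_j)$ if $\min(i,j)\le q$, and $L_{ij}=0$ otherwise. Then $\operatorname{rank}L\le2q\le4r$. Using (11) and $S_\tau\succeq\frac34\kappa M$, we get
$$|y''(\tau)|\le\sum_{\min(i,j)\le q}\frac{3H_{ij}^2}{\lambda_i+\lambda_j}=\frac32\big(2\operatorname{tr}LH-\operatorname{tr}L^2S_\tau\big)\le\frac{2f_{4r}}\kappa\le c_0f\le h.$$
Therefore $y(1)-y(0)\ge h/2$.

*Step 3: the singular values change.* Let $\chi(\sigma)=\varphi(\sigma^2)$. Its derivative $2\sigma\psi(\sigma^2)$ is 6-Lipschitz, and
$$\sum_{i\le q}\chi'(\sqrt{t_i})^2=4\sum_it_i\frac{H[u_i]^2}{\mu_i^2}\le64e^{2\pi}\kappa h.$$
Put $\Delta=|s_q(S+H)-s_q(S)|\le D_{2r}(A,B)$. Only the first $q$ eigenvalues contribute to $y$, so Taylor's formula and the Cauchy–Schwarz inequality give
$$h/2\le y(1)-y(0)\le8e^\pi\sqrt{\kappa h}\,\Delta+3\Delta^2.$$
Since $8e^\pi<186$, this forces
$$\Delta\ge\frac{\sqrt{h/\kappa}}{400}\ge\frac{c_0\sqrt f}{1200}\ge\frac{c_0}{1200}\,\beta_r(A,B).$$
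The lower bound holds with $c=c_0/1200$. The last assertion follows from the case $r=d$ and (3). ∎

**Corollary.** *Let $X_1,X_2\in\mathbb R^{n\times d}$ have covariances $A,B$. Fix $m\ge d$ and put $\alpha=m/(n+m)$. For $X_3\in\mathbb R^{m\times d}$ of rank $d$, let $W_1^{dec},W_2^{dec}$ be the decoders of global minimizers of (1) on the two mixtures, and let $\sigma(\cdot)$ denote the vector of singular values. Then*
$$\sup_{X_3}|\sigma(W_1^{dec})-\sigma(W_2^{dec})|=\sqrt{1-\alpha}\,D_r(A,B).$$
*For $r=d$, this lies between $c\sqrt{1-\alpha}\,\beta(A,B)$ and $\sqrt{1-\alpha}\,\beta(A,B)$.*

*Proof.* The matrix $C$ in (2) ranges over all positive definite matrices, which are dense among the positive semidefinite ones. Apply Lemma 1 and Theorem 2. ∎

**Remark.** For decoders, the convergence under mixing studied in [3] is thus uniform over the third dataset. For $r=d$, its worst-case rate has exact order $\sqrt{1-\alpha}\,\beta(A,B)$.

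## 4 Computed examples

The following examples show the effect of mixing and the limits of Theorem 2. All of them are computed analytically.

### 4.1 Baseline example (equal spectra)

Let $A=aI_q\oplus bI_q$ and $B=bI_q\oplus aI_q$, where $a>b>0$. The spectra coincide, while $\beta^2=2q(\sqrt a-\sqrt b)^2$. Take $C=aI_q\oplus0$. The last $q$ eigenvalues of $A+C$ equal $b$, and those of $B+C$ equal $a$. Hence $D_d\ge\beta/\sqrt2$.

**Conclusion.** Mixing can strongly separate two datasets whose original representations are identical.

### 4.2 Size of the constant

Let $A=\operatorname{diag}(1,5)$, $H=e_1e_2^\top+e_2e_1^\top$ and $B=A+\varepsilon H$, with $0<\varepsilon<1$. Suppose that $S\succeq A$ has eigenvalues $\mu_i$ and an eigenbasis $(u_i)$ at angle $\theta$ to the axes. Put $z=|\sin2\theta|$. In this basis, the off-diagonal entry of $A^{-1}-S^{-1}\succeq0$ has modulus $2z/5$, so the trace of this matrix is at least $4z/5$. Therefore
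$$\sum_i\frac{H[u_i]^2}{\mu_i}=z^2\operatorname{tr}S^{-1}\le\frac{z^2(6-4z)}5\le\frac25.$$

For $0\le\tau\le\varepsilon$ we have $A+C+\tau H\succeq(1-\varepsilon)A$. The squared speed of $s_2(A+C+\tau H)$ equals $\frac14\sum_iH[u_i]^2/\mu_i$ in the eigenbasis of this matrix, except possibly at one value of $\tau$. Integration gives
$$D_2(A,B)^2\le\frac{\varepsilon^2}{10(1-\varepsilon)}.$$
On the other hand, (4) with the basis $(e_1\pm e_2)/\sqrt2$ gives $\beta^2\ge(1+o(1))\varepsilon^2/6$ as $\varepsilon\to0$.

**Conclusion.** The two metrics are equivalent but not equal. The constant in Statement 1 is at most $\sqrt{3/5}$.

### 4.3 Mixing a random third dataset

Let $C\succeq0$ be random, with an arbitrary fixed law. Independently, draw $A$ uniformly from $\{I\prec A\prec2I\}$ and $H$ uniformly from the Frobenius unit sphere of symmetric matrices. Put $B=A+\varepsilon H$, with $0<\varepsilon<1/2$.

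Almost surely $A+C$ has simple eigenvalues $\lambda_i\ge1$, with unit eigenvectors $u_i$. Averaging over $H$ gives $\mathbb EH[u_i]^2=2/(d(d+1))$. By Mirsky's inequality applied to $A+C$ and $B+C$, the quotient below is at most $1/(4(1-\varepsilon))$. Dominated convergence yields
$$\lim_{\varepsilon\to0}\mathbb E\,\frac{|s_d(A+C)-s_d(B+C)|^2}{\varepsilon^2}=\mathbb E\sum_i\frac{H[u_i]^2}{4\lambda_i}\le\frac1{2(d+1)}.$$
Formula (4), in an eigenbasis of $H$, gives $\beta^2\ge\varepsilon^2/(4(2+\varepsilon))$. Hence some fixed pair $A\ne B$ satisfies
$$\mathbb E_C|s_d(A+C)-s_d(B+C)|^2\le\frac4d\,\beta(A,B)^2.$$

**Conclusion.** The third dataset must be adapted to the pair. Every fixed or random choice made in advance loses a factor of order at least $\sqrt d$ on some pair.

### 4.4 Effect of the bottleneck

Let $A=tI_r\oplus0_r$ and $B=tI_r\oplus I_r$, with $t\ge1$. For every $C\succeq0$, the first $r$ eigenvalues of $A+C$ and $B+C$ are at least $t$, and corresponding eigenvalues differ by at most one. Thus $D_r\le\sqrt{r/(4t)}$, while $\beta_r\ge(\sqrt2-1)\sqrt r$.

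**Conclusion.** Directions shared by both datasets can fill the latent space. The quantity $D_{2r}$ in the lower bound of Theorem 2 therefore cannot be replaced by $D_r$.

## 5 Conclusion

The spectrum of a linear autoencoder does not depend on the orientation of its data. Once a common dataset may be mixed in, it determines the Bures–Wasserstein distance between covariances up to a universal factor. A bottleneck restricts this comparison to low-dimensional projections, at the resolution set by the first discarded eigenvalue.

The constant produced by the proof is of order $10^{-57}$. The theorem thus settles the dependence on the dimension, but gives no numerically useful guarantee. The best constant, which is at most $\sqrt{3/5}$, remains unknown. Further questions are an efficient construction of the third dataset, the extension to other unitarily invariant norms, and the corresponding distance for nonlinear autoencoders.
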